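# Lookahead, Search Budget and Track Life for an Inertial Target in Poisson Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lookahead lets a sequential Monte Carlo method decide where to place its samples after later observations have arrived. We determine what this freedom is worth, at equal cost, when one target is tracked in Poisson clutter. The target moves in $\mathbb R^q$ from a known state under a Gaussian kinematic model of order $k\ge2$, and its detection probability lies strictly between 0 and 1. Cost is the volume of observation space searched per step. Assume that the Bayes smoother, given all the data, locates the target with probability not tending to zero. Then, for every sufficiently large budget $B$ and every lookahead $\Delta$, the longest time $T$ for which some algorithm keeps its median error below a large fixed tolerance satisfies
$$\log T\asymp B^{1/(kq)}+(B\Delta)^{1/(kq+1)}.$$
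Methods that spend at most $B$ on each scan obtain at most the first term, however far they look ahead. An adaptive pilot method attains both terms. If its lookahead is not capped, it holds the track forever on a fixed budget, with bounded mean lookahead and bounded mean arithmetic per scan.

*Key words and phrases:* Sequential Monte Carlo, adaptive lookahead, pilot lookahead, tracking in clutter, track life.

## 1. Introduction

Sequential Monte Carlo (SMC) methods must commit their samples to a region of the state space before it is clear that the region is the right one. Lookahead postpones that commitment. Its forms include delayed sampling (Chen, Wang and Liu, 2000), pilot exploration (Wang, Chen and Guo, 2002) and block sampling (Doucet, Briers and Sénécal, 2006). Lin, Chen and Liu (2013) placed these methods in one framework. They showed that a longer lookahead always helps the exact posterior mean but can hurt a Monte Carlo estimate of fixed size. They also proposed a heuristic for choosing the lookahead adaptively, which did best at equal CPU time in their experiment on tracking in clutter. Their work leaves open how much lookahead can achieve at a given cost, and whether adaptivity is essential.

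Existing theory mostly concerns other settings. Olsson et al. (2008) and Alenlöv and Olsson (2019) analyzed fixed and adaptive lags under strong mixing, where a filter recovers from a mistake unaided. Golowich et al. (2026) proved a worst-case lower bound for particle methods without lookahead and asked whether lookahead can be more efficient. A target with inertia does not mix, and a tracker that loses it may never find it again. Li and Bar-Shalom (1991) studied the resulting track life for one particular filter. Limits on finding a path in noise, with no constraint on cost, were studied by Arias-Castro et al. (2008) and, by the methods of statistical physics, by Kim and Lamacraft (2024) and McCulloch and Nahum (2026). The closest precedent for a trade-off between delay and work is buffer overflow in the sequential decoding of tree codes, which follows a power law (Jacobs and Berlekamp, 1967).

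This paper finds the trade-off for one target with Gaussian kinematics of order $k\ge2$ in $\mathbb R^q$, observed in Poisson clutter with missed detections. Cost is measured by the volume searched. The main result, Proposition 1, says that holding the track for $T$ steps with a large enough budget $B$ and lookahead $\Delta$ requires $B(\Delta+\log T)$ to be at least of order $(\log T)^{kq+1}$, and that this order suffices. The lower bound covers all randomized adaptive algorithms. The upper bound holds at every clutter density at which the Bayes smoother can locate the target at all. With uncapped adaptive lookahead, a fixed budget holds the track forever. With any cap, every algorithm on a fixed budget eventually loses it.

Section 2 sets out the model and the cost. Section 3 states the trade-off. Section 4 constructs the pilot searches, and Section 5 combines them into an adaptive method. Section 6 treats the example of Lin, Chen and Liu (2013). Proofs are collected in the Appendix.

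## 2. Tracking in Clutter on a Budget

Fix integers $k\ge2$ and $q\ge1$, and put $\kappa=kq$. A state $x=(x^{[0]},\dots,x^{[k-1]})$ lists a position $Hx=x^{[0]}\in\mathbb R^q$ and its first $k-1$ derivatives. The target starts at $x_0=0$ and moves by
$$x_t=Fx_{t-1}+Gu_t,\qquad (Fx)^{[i]}=\sum_{j\ge i}\frac{x^{[j]}}{(j-i)!},\qquad (Gu)^{[i]}=\frac{u}{(k-i)!},\tag{1}$$
where $u_t\sim N(0,\sigma^2I_q)$. The case $k=2$ is the usual model with random acceleration.

Let $z_t=Hx_t+v_t$ with $v_t\sim N(0,r^2I_q)$, and let $d_t\sim\text{Bernoulli}(p)$. The *scan* $y_t$ is a Poisson process of intensity $\lambda$ on $\mathbb R^q$, to which the *return* $z_t$ is added, unlabeled, if $d_t=1$. All sources of noise are independent. The parameters $\sigma,r,\lambda>0$ and $0<p<1$ are known. We write $\mathbf x_t=(x_0,\dots,x_t)$ and $\mathbf y_t=(y_1,\dots,y_t)$, and $\pi_t$ denotes conditional distributions given $\mathbf y_t$, for $t\le\infty$. Positive constants $c,C$ depend only on $(k,q,\sigma,r,p,\lambda)$ and may change from line to line.

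A *scheme* learns about the scans by making requests. A request names a scan $s$ and a Borel set $E$, is answered by $y_s\cap E$, and costs the volume $|E|$. During step $t$, a *$(B,\Delta)$-scheme* makes finitely many requests about scans $t-\Delta,\dots,t$, at total cost at most $B$ on every input. It issues an estimate $\hat x_t$ by the end of step $t+\Delta$. It may randomize, adapt each request to earlier answers, and use unlimited memory and arithmetic. We also allow $\Delta=\infty$.

For example, take an SMC method that evaluates the likelihood in a gate of fixed size around each sample or pilot. Its budget is the gate volume times the number of evaluations per step. Lookahead sampling and block sampling use $\Delta>0$, since they place samples for an old scan. Lookahead weighting makes no new request about old scans.

Call the model *trackable* if, for some $R<\infty$,
$$\limsup_{t\to\infty}\ \sup_{\hat z}P\bigl(|\hat z(\mathbf y_\infty)-Hx_t|\le R\bigr)>0,\tag{2}$$
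where the supremum is over all estimators based on all the scans. This condition places no limit on lookahead or cost. Section 6 gives an explicit sufficient condition for it.

Following Avitzour (1995), we judge a tracker by its median error. The *track life* $T_R(B,\Delta)$ is the supremum of those $T$ for which some $(B,\Delta)$-scheme satisfies
$$P(|H\hat x_t-Hx_t|\le R)\ge\tfrac12\qquad\text{for all }t\le T.$$

## 3. The Value of Lookahead

Define
$$L=L(B,\Delta)=B^{1/\kappa}+(B\Delta)^{1/(\kappa+1)}.$$

**Proposition 1.** *Suppose the model is trackable. There are constants $B_0,R_0\ge1$ such that, for all $B\ge B_0$, $R\ge R_0$ and integers $\Delta\ge0$,*
$$cL\le\log T_R(B,\Delta)\le C(L+\log R).$$

The hypothesis is necessary: if (2) fails, then $T_R(B,\Delta)$ is bounded in $B$ and $\Delta$. Whenever it holds, the clutter density affects the constants but not the exponents.

There are two regimes. Lookahead shorter than $B^{1/\kappa}$ does not change the order of $\log T_R$. Beyond that point only the product $B\Delta$ matters, so lookahead substitutes for budget.

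The upper bound on track life comes from a stronger statement, which does not need (2).

**Proposition 2.** *Let $B\ge1$ and $0\le\Delta<\infty$. Consider a scheme, with any lookahead, that on every input satisfies*
$$\text{the volume requested from any }N\text{ consecutive scans is at most }B(N+\Delta).\tag{3}$$
*With probability one, its answers contain only finitely many returns. Moreover, any estimate $\hat x_t$ computed from all the answers it ever receives satisfies*
$$P(|H\hat x_t-Hx_t|\le R)\le e^{CL}t^{-1/8}+C\bigl(Rt^{1/2-k}\bigr)^q\qquad(t\ge1,\ R>0).$$

Every $(B,\Delta)$-scheme satisfies (3). After time $e^{CL}$ its median error is therefore at least of order $t^{k-1/2}$, which is the order obtained with no data.

A method that spends at most $B$ on each scan satisfies (3) with $\Delta=0$, whatever its actual lookahead. Its track life is at most $R^C\exp(CB^{1/\kappa})$ for $R\ge1$. The second term of $L$ is thus available only to methods that move effort from some scans to others.

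## 4. Pilot Search

### 4.1 Growth of the Evidence

Let $\varphi$ be the density of $v_t$, and let $Q$ be the law of pure clutter. The likelihood ratio of scan $t$ for a target in state $x$, relative to $Q$, is
$$f_t(x)=1-p+\frac p\lambda\sum_{z\in y_t}\varphi(z-Hx).$$
Take a window of $m$ scans, relabeled $1,\dots,m$. A trial path $\mathbf x'$ has weight $U(\mathbf x')=\prod_{t\le m}f_t(x'_t)$. Let $W_m(\nu)$ be the average of this weight over trial paths that start from the distribution $\nu$ and follow (1). Write $W_m(x)$ when $\nu$ is a point mass. This is the likelihood ratio of the whole window. The use of likelihood ratios to confirm tracks goes back to Sittler (1964).

**Proposition 3.** *If the model is trackable, there is $\delta\in(0,1]$ such that, when the target starts the window in state $x$,*
$$P\bigl(W_m(x)\le e^{4\delta m}\bigr)\le Ce^{-\delta m}\qquad\text{for all }m\text{ and }x.\tag{4}$$

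This is the only place where (2) is used. It is a counterpart of the sharpness theorem for directed polymers of Junk and Lacoin (2025). The proof combines a block test of the kind they use with a fluctuation argument in the manner of Aizenman and Wehr (1990). In the rest of Sections 4 and 5 the model is assumed trackable.

### 4.2 Search over One Window

We measure errors by
$$\langle x\rangle=\max_{0\le i<k}\bigl((k-i)!\,|x^{[i]}|\bigr)^{1/(k-i)},\qquad S(\rho)=\{x:\langle x\rangle\le\rho\}.$$
This function is symmetric and subadditive, and $|Hx|\le\langle x\rangle^k$. The binomial theorem gives
$$\langle Fx\rangle\le\langle x\rangle+1,\qquad \langle Fx+Gu\rangle\le\langle x\rangle+2+|u|.\tag{5}$$

Choose $C_*\ge1$ such that, given the true path, the first two moments of $f_t(x')$ are at most $e^{C_*}$ for every $x'$. By Chernoff's bound, we can then choose $\Gamma\ge1$ such that
$$P\Bigl(\sum_{t\le m}|u_t|>\Gamma m\Bigr)\le e^{-(C_*+1)m}\qquad\text{for all }m.\tag{6}$$
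A path is *tame* on a window of length $m$ if $\sum_{t\le m}|u_t|\le\Gamma m$.

The following procedure takes a window of $m$ scans and a *box*, by which we mean a translate of some $S(\rho)$ with volume at most $e^{\delta m}$.

*Pilot search.*

- For $i=1,\dots,K$, where $K=\lceil e^{(C_*+2)m}\rceil$:
  - Draw a starting state uniformly from the box and propagate it by (1). Discard the pilot as soon as the sum of its $|u'_t|$ exceeds $\Gamma m$.
  - Compute its weight $\tilde U^{(i)}$ in the same way as $U$, but use only points within distance $m$ of its position. A discarded pilot has weight zero.
- If $K^{-1}\sum_i\tilde U^{(i)}\ge e^{2\delta m}$, select a pilot with probability proportional to its weight and report its final state. Otherwise report nothing.

A report $\xi$ is *correct* if $\langle\xi-x_m\rangle\le(2\Gamma+3)m$, and *wrong* otherwise. The box *covers* the target if it contains the Euclidean unit ball around the true starting state.

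**Proposition 4.** *Wherever the target starts, the probability of a wrong report is at most $Ce^{-\delta m}$. If the box covers the target, the probability of no report is also at most $Ce^{-\delta m}$.*

### 4.3 Voting over Several Windows

The number of pilots is exponential in the window length. To examine a long stretch of data cheaply, we cut it into windows of logarithmic length and let them vote.

Put $a=3\Gamma+5$ and $A=8(2+3a)$. For a large power of two $n$, let $m$ be the least power of two with $e^{\delta m}\ge|S(An)|$. Then $m\asymp\log n$, and $m$ divides $n$.

*Attempt of length $n$.*

- Extrapolate the current estimate through the next $n$ scans by $\hat x_t=F\hat x_{t-1}$.
- Divide these scans into $J=n/m$ windows. In the window that starts from time $s$, run a pilot search with the box $\hat x_s+S(An)$.
- Extrapolate every report to the end of the attempt, using $F$.
- If some extrapolated report $\xi$ has more than $J/2$ of the extrapolated reports in $\xi+S(2an)$, *accept* the first such $\xi$ as the new estimate.

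From now on, the *error* means $\langle\hat x_t-x_t\rangle$.

**Proposition 5.** *For all sufficiently large powers of two $n$, the following hold conditionally on everything before the attempt.*

*(a) The probability of accepting a state with error above $3an$ is at most $e^{-\delta n/4}$.*

*(b) If the initial error is at most $3An/4$, the probability of no acceptance is at most $e^{-\delta n/4}$.*

*(c) An acceptance changes the estimate by an element of $S(2An)$. Each scan requires volume at most $Cn^\kappa$ and an expected number of arithmetic operations at most $n^C$.*

## 5. Adaptive Lookahead

The adaptive method lengthens and widens its search until the pilots agree. When a search costs more than the budget allows, the method falls behind the data and catches up later. Let $n_0$ be a sufficiently large power of two.

*Adaptive pilot lookahead.*

- Set $\hat x_0=0$ and $n=n_0$.
- Repeat:
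  - Make an attempt of length $n$ on the next $n$ scans.
  - If it accepts, reset $n$ to $n_0$. Otherwise double $n$.
- Serve the requests in scan order, at volume $B$ per step, splitting a request between steps if necessary. Issue $\hat x_t$ when scan $t$ is finished.

Let $t+\Delta_t$ be the step at which scan $t$ is finished.

**Proposition 6.** *Suppose the model is trackable. There is $B_0$ such that, for $B\ge B_0$, all $t$, all $\rho>0$ and all integers $\Delta\ge0$,*
$$P(\langle\hat x_t-x_t\rangle>\rho)\le Ce^{-c\rho},\qquad P(\Delta_t>\Delta)\le Ce^{-cL(B,\Delta)}.$$
*The expected number of arithmetic operations for scan $t$ is at most $C$.*

Thus all moments of the error and of the lookahead are bounded uniformly in time.

Once the track is held, a local calculation brings the estimate close to the Bayes optimum. Let $\|\cdot\|$ denote total variation distance.

**Proposition 7.** *Suppose the model is trackable.*

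*(a) For all $t$ and $\Delta$,*
$$E\|\pi_{t+\Delta}(\mathbf x_t)-\pi_\infty(\mathbf x_t)\|\le Ce^{-c\Delta}.$$

*(b) For $0<\varepsilon<1/2$ and measurable $h$ with $|h|\le1$, there is a scheme with uncapped lookahead whose estimates satisfy*
$$E\bigl|\hat h_t-E(h(x_t)\mid\mathbf y_\infty)\bigr|\le\varepsilon\qquad\text{for all }t.$$
*Its budget is at most $C\log^{\kappa+1}(1/\varepsilon)$ and its mean lookahead is at most $C\log(1/\varepsilon)$. Its mean number of operations per scan, counting evaluations of $h$, is at most $\varepsilon^{-C}$.*

For this model and bounded $h$, part (a) supplies a rate for the decrease in risk established in Proposition 1 of Lin, Chen and Liu (2013). It also separates two reasons for looking ahead. Over $T$ steps, a lookahead of order $\log T$ captures essentially all the information in future scans. On a fixed budget, a lookahead of order $(\log T)^{\kappa+1}$ is needed to complete the occasional large search.

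## 6. Application

Let $\mathcal D=E\log f_1(x_1)$ be the Kullback–Leibler divergence of one scan from pure clutter when the target's position is known. Let
$$\mathcal I=\lim_n\frac1nI(\mathbf x_n;z_1,\dots,z_n)=q\log(s_*/r),$$
where $s_*^2$ is the limiting innovation variance, per coordinate, of the Kalman filter with no clutter and no missed detections.

**Proposition 8.** *If $\mathcal D>\mathcal I$, the model is trackable. In particular, it is trackable for all sufficiently small $\lambda$.*

Section 6.3 of Lin, Chen and Liu (2013) uses $k=2$, $q=1$, $\sigma^2=0.1$, $r=1$, $p=0.8$ and $\lambda=0.1$. For $k=2$, the ratio $w=r/s_*$ is the root in $(0,1)$ of $2(1-w)^2=w\sigma/r$ (Kalata, 1984). Here $w\approx0.6736$, so $\mathcal I<0.40$.

To bound $\mathcal D$, consider the event that no point lies within distance 2 of the target's position. Its probability is $e^{-0.4}\approx0.6703$ under pure clutter and about $0.1585$ with the target present. The divergence of the second Bernoulli distribution from the first exceeds $0.55$, so $\mathcal D>0.55$. The example is therefore trackable, and for large fixed $R$ and $B\ge B_0$,
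$$\log T_R(B,\Delta)\asymp\sqrt B+(B\Delta)^{1/3}.$$

The methods compared in that example read a window of width $100r$ in each scan. By Proposition 2, all of them eventually lose the target with probability one, although a run of 100 steps need not show this. The method of Section 5 holds the track indefinitely on some fixed budget.

These results concern orders of growth. The constants have not been optimized, and the algorithm is tuned by the model constant $\delta$. The trade-off is sharp for the volume searched. We do not determine the corresponding exponent when every arithmetic operation is charged to the budget.

## Appendix

### Preliminaries

Adding $F^tx$ to $x_t$ and translating scan $t$ by $HF^tx$, for all $t$, changes only the initial state of the model. It also preserves $Q$. We call this *shift invariance*.

Put $\psi=(p^2/\lambda)\,\varphi*\varphi$. Given the true path, the scans are independent and $f_t(x')$ has mean $1+\psi(Hx_t-Hx')$. Hence, for an independent trial path,
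$$E[U(\mathbf x')\mid\mathbf x,\mathbf x']=M(\mathbf x,\mathbf x'):=\prod_{t\le m}\bigl(1+\psi(Hx_t-Hx'_t)\bigr)\le e^{C_*m}.\tag{7}$$

**Lemma A.** *For all $m$, all scans and all $x$,*
$$W_m(x)\le C\sum_vW_m(v),\qquad W_m(x)\le C\int_{|x'-x|\le1}W_m(x')\,dx',$$
*where $v$ ranges over the vertices of a unit cube containing $x$.*

*Proof.* Expand the product $U$. This writes $W_m(x')$ as a nonnegative combination of Gaussian densities $p((z_t)_{t\in\mathcal J}\mid x_0=x')$, with $\mathcal J\subset\{1,\dots,m\}$, evaluated at points of the scans. The logarithm of each density is an affine function of $x'$ minus a quadratic form. That form is the divergence between the distributions of $(z_t)_{t\in\mathcal J}$ started from $x'$ and from $0$.

The matrix with blocks $(F-I)^jG$, $0\le j<k$, is triangular after reordering, with nonzero diagonal. So changes of size $O(|x'|)$ in $u_1,\dots,u_k$ cancel the effect of $x'$ on all states from time $k$ on. Changes of size $O(|x'|)$ in $v_1,\dots,v_k$ cancel its effect on the earlier $z_t$. The divergence is therefore at most $C_0|x'|^2$, uniformly in $\mathcal J$ and $m$.

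It follows that $x'\mapsto W_m(x')\exp(C_0|x'-x|^2)$ is convex. Both claims follow from Jensen's inequality. ∎

**Lemma B.** *For each $\delta>0$ there are $\epsilon>0$, $\rho_0$ and an integer $b\ge k$ with the following property. If $m$ is large, $\mathbf x$ and $\mathbf x'$ are tame, and $M(\mathbf x,\mathbf x')\ge e^{\delta m}$, then $|x_t-x'_t|\le\rho_0$ throughout at least $\epsilon m$ of the blocks $[ib,(i+1)b]\subset[0,m]$.*

*Proof.* Choose $\rho_1$ with $\psi(w)\le\delta/2$ for $|w|>\rho_1$. Call $t$ close if $|Hx_t-Hx'_t|\le\rho_1$. At least $\alpha m$ times are close, where $\alpha=\delta/(2\sup\psi)$. Take $b\ge\max(k,4k/\alpha)$.

The intervals $(ib,(i+1)b]$ with fewer than $k$ close times contain at most $\alpha m/4$ close times in total. For large $m$, the same bound holds for the incomplete last interval. So at least $\alpha m/(2b)$ blocks contain $k$ close times. By tameness, at most $\alpha m/(4b)$ blocks have $\sum(|u_t|+|u'_t|)>8\Gamma b/\alpha$.

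In each remaining block, the polynomial $j\mapsto HF^j(x_{ib}-x'_{ib})$ has degree less than $k$ and is bounded by a constant at $k$ distinct integers in $[1,b]$. Its coefficients are therefore bounded. Hence $x_t-x'_t$ is bounded throughout the block. ∎

### Proof of Proposition 1

Proposition 2 gives a probability below $1/2$ once $\log t\ge C(L+\log R)$. This is the upper bound.

For the lower bound, run the method of Section 5. As soon as some scan $t$ is unfinished at the end of step $t+\Delta$, stop making requests and issue zero for all remaining estimates. This is a $(B,\Delta)$-scheme. By Proposition 6, its first $T$ estimates agree with those of the original method except with probability $CTe^{-cL}$.

Choose $R_0$ so that the original position error exceeds $R_0$ with probability at most $1/4$. Then $T_R\ge\lfloor e^{cL}/(4C)\rfloor$, which gives the claim when $B_0$ is large. ∎

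### Proof of Proposition 2

*Step 1: escaping a fixed search.* Let $E_1,E_2,\dots$ be fixed sets with $\sum_{n\le N}|E_n|\le B(N+\Delta)$ for all $N$. We show that, from any initial state,
$$P(\text{there is no }n\text{ with }d_n=1\text{ and }z_n\in E_n)\ge\eta:=e^{-CL}.\tag{8}$$
The left side equals $E(1-p)^{Z}$, where $Z=\#\{n:z_n\in E_n\}$.

Put $\ell=\lceil L\rceil$ and $\beta_t=\min\{1,(\ell/t)^{3/4}\}$. Define a law $\tilde P$ by adding $\beta_t\zeta$ to every $u_t$, where $\zeta$ is a single independent $N(0,I_q)$ vector. Since $\sum\beta_t^2\le3\ell$, convexity gives $\mathrm{KL}(\tilde P\,\|\,P)\le C\ell$.

We have $HF^jG=g_jI_q$ with $g_j=((j+1)^k-j^k)/k!$. So the coefficient of $\zeta$ in $z_n$ is at least $\beta_nn^k/k!$. Put $w_n=\min\{1,(\ell/n)^{5/4}\}$. For $n>\ell$, the density of $z_n$ under $\tilde P$ is then at most
$$C\ell^{-\kappa}(\ell/n)^{(k-3/4)q}\le C\ell^{-\kappa}w_n.$$
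Since $w_n$ is nonincreasing, summation by parts gives $\sum|E_n|w_n\le B(\Delta+\sum w_n)\le B(\Delta+5\ell)$. Thus
$$\tilde EZ\le\ell+CB(\Delta+5\ell)\ell^{-\kappa}\le C\ell.$$
Jensen's inequality gives $\log E(1-p)^Z\ge\log(1-p)\,\tilde EZ-\mathrm{KL}(\tilde P\,\|\,P)$, which proves (8).

*Step 2: adaptive searches.* Let $\mathcal G_s$ be generated by the clutter at all times, the scheme's randomness, and $(u_j,v_j,d_j)_{j\le s}$. The *$s$-blind run* is the run of the scheme on the data with all returns after time $s$ deleted. It is $\mathcal G_s$-measurable.

Say that this run is *hit* at a scan $j>s$ if $d_j=1$ and $z_j$ lies in a set that it requests from scan $j$. If it is never hit, induction over the requests shows that it coincides with the real run.

For $t\ge16$, put $N=\lfloor t^{1/4}\rfloor$ and $g=\lfloor t^{3/4}/2\rfloor$. For $0\le i<N$, let $\mathcal E_i$ be the event that the $ig$-blind run is not hit in $(ig,(i+1)g]$. Then $\mathcal E_i\in\mathcal G_{(i+1)g}$, and $P(\mathcal E_i\mid\mathcal G_{ig})\ge\eta$ by (8). So the probability that no $\mathcal E_i$ occurs is at most $(1-\eta)^N\le1/(\eta N)$.

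Given $\mathcal G_s$, each coordinate of $Hx_{s+n}$ has variance $\sigma^2\sum_{j<n}g_j^2\ge cn^{2k-1}$. The density of $z_{s+n}$ is therefore at most $Cn^{-3/2}$. Hence the $ig$-blind run is hit after time $(i+1)g$ with probability at most $CB(\Delta+1)g^{-1/2}$.

Let $s=\lfloor t/2\rfloor\ge Ng$. Combining the last two bounds,
$$P(\text{the real run sees a return from a scan after }s)\le\frac1{\eta N}+\frac{CNB(\Delta+1)}{\sqrt g}\le e^{CL}t^{-1/8}.$$
Letting $t\to\infty$ proves the first claim.

Outside this event, the real run equals the $s$-blind run. The estimate from that run is $\mathcal G_s$-measurable, so its position is within $R$ of $Hx_t$ with probability at most $C(Rt^{1/2-k})^q$. For $t<16$ the asserted bound is trivial. ∎

### Proof of Proposition 3

By shift invariance we may take $x=0$. Write $W_n=W_n(0)$, and suppose that (4) fails for every $\delta$.

*Step 1: we show that*
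$$E\log^+W_n\le C\log^2n\qquad(n\ge2).\tag{9}$$
Fix $n\ge2$ and $w>0$, and let $\alpha=P(\log W_n\ge w)$. Divide the first $Jn$ scans into $J$ blocks. Let $W^{(i)}(x)$ be the likelihood ratio of block $i$ for a target in state $x$ at time $in$.

Call a sequence of unit lattice cubes $(\mathcal C_i)_{0\le i<J}$ admissible if some path from $0$, tame on $[0,Jn]$, lies in $\mathcal C_i$ at time $in$ for each $i$. There are at most $n^{CJ}$ admissible sequences. To see this, let $e_i$ be the sum of $|u_t|/n$ over block $i$, rounded up. Given $\mathcal C_i$ and $e_i$, there are at most $(Cn^k(1+e_i))^\kappa$ choices of $\mathcal C_{i+1}$. Since $\sum e_i\le(\Gamma+1)J$, both $\prod(1+e_i)$ and the number of sequences $(e_i)$ are at most $C^J$.

Let $\mathcal T$ be the event that, for some admissible sequence, $\sup_{\mathcal C_i}W^{(i)}\ge e^w$ for at least $\alpha J/2$ indices $i$. Under $P$, the variables $W^{(i)}(x_{in})$ are independent copies of $W_n$. So
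$$P(\mathcal T^c)\le e^{-Jn}+e^{-\alpha J/8}.$$
Under $Q$ the blocks are independent, and Lemma A gives $E_Q\sup_{\mathcal C_i}W^{(i)}\le C_1$. For $w\ge\log C_1$, therefore,
$$Q(\mathcal T)\le\bigl[2n^C(C_1e^{-w})^{\alpha/2}\bigr]^J.$$

Suppose $\alpha w\ge C_2\log n$, with $C_2$ a large enough constant. Then $Q(\mathcal T)\le e^{-J}$. Taking $J=\lfloor m/n\rfloor$ gives
$$P(W_m\le e^{J/2})\le P(\mathcal T^c)+e^{J/2}Q(\mathcal T),$$
which implies (4) for some $\delta$, a contradiction.

Hence $P(\log W_n\ge w)\le C_2w^{-1}\log n$ for all $n\ge2$ and $w>0$. By (7), also $P(\log W_n\ge w)\le e^{C_*n-w}$. Integrating over $w$ gives (9).

*Step 2: returns cannot be identified.* Let $n\ge k$. Let $W^*$ be the average of $U$ over trial paths from $0$ conditioned to end at the true state $x_n$. This is the likelihood ratio of $\mathbf y_n$ given $x_n$, so
$$E\log W^*=E\log W_n+I(x_n;\mathbf y_n).$$
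We have $I(x_n;\mathbf y_n)\le I(x_n;z_1,\dots,z_n)\le C\log n$. Indeed, the covariance of $x_n$ grows polynomially. Its covariance given $z_1,\dots,z_n$ is at least its covariance given these and $x_{n-k}$, which is a fixed positive definite matrix.

Since $W^*$ is a likelihood ratio, $P(W^*\le e^{-w})\le e^{-w}$. With (9), this gives $E|\log W^*|\le C\log^2n$. Since also $EW^*\le e^{C_*n}$, we have $E(\log W^*)^2\le Cn^2$.

Put $\Sigma=\sum_{t\le n}(d_t-p)$. Splitting according to whether $|\Sigma|\le n^{2/3}$, and applying the inequalities of Hoeffding and Cauchy–Schwarz, we obtain
$$E[\Sigma\log W^*]\le Cn^{2/3}\log^2n.\tag{10}$$

Let $\gamma_t(z)$ be the probability, given $x_n$ and $\mathbf y_n$, that the point $z\in y_t$ is the return. Deleting $z$ from scan $t$ removes exactly those terms of $W^*$ that use it, and so multiplies $W^*$ by $1-\gamma_t(z)$. Consequently
$$E[(d_t-p)\log W^*]=p(1-p)\,E\bigl[-\log(1-\gamma_t(z_t))\mid d_t=1\bigr]\ge(1-p)\,E\sum_{z\in y_t}\gamma_t(z)^2.$$
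Sum over $t$ and compare with (10). For any $\varepsilon>0$, there are then $n$ and $j\le n$ with $E\sup_z\gamma_j(z)\le\varepsilon$.

Now let $t\ge n$, and reveal $x_{t-j}$ and $x_{t-j+n}$. By the Markov property and shift invariance, no rule based on $\mathbf y_\infty$ selects the return in scan $t$ with probability greater than $\varepsilon$.

*Step 3: this contradicts trackability.* By (2), there is $\alpha>0$ such that, for infinitely many $t$, some estimator $\hat z$ is within $R$ of $Hx_t$ with probability at least $\alpha$.

The conditional probability of $d_t=1$, given the path and all scans, is $1-(1-p)/f_t(x_t)$. This variable is almost surely positive, and its distribution does not depend on $t$. Hence $P(|\hat z-Hx_t|\le R,\ d_t=1)\ge\alpha'$, with $\alpha'>0$ independent of $t$.

Choose $R'$ with $P(|v_t|>R')\le\alpha'/4$. Choose $N_0$ so that more than $N_0$ points lie within $2R+R'$ of $Hx_t$ with probability at most $\alpha'/4$. A point of $y_t$ chosen uniformly from those within $R+R'$ of $\hat z$ is then the return with probability at least $\alpha'/(2N_0)$. This contradicts Step 2. ∎

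### Proof of Proposition 4

We may assume that $m$ is large. Let $\nu$ be uniform on the box.

The gate reduces the conditional mean of each $f_t$ by at most $Ce^{-cm^2}$. With (6) and (7), this gives $E(U-\tilde U)\le Ce^{-m}$. Also $EU^2/K\le e^{-2m}$. Let $E'_\nu$ denote the average over the trial path alone. For any function $h$ of the path with $|h|\le1$, it follows that
$$E\Bigl|\frac1K\sum_i\tilde U^{(i)}h(\mathbf x^{(i)})-E'_\nu[Uh]\Bigr|\le Ce^{-m}.\tag{11}$$

If the box covers the target, Lemma A gives $W_m(\nu)\ge ce^{-\delta m}W_m(x_0)$. By (4),
$$P\bigl(W_m(\nu)<2e^{2\delta m}\bigr)\le Ce^{-\delta m}.\tag{12}$$
Together with (11) for $h=1$, this proves the second claim.

For the first claim, recall that a report requires a mean weight of at least $e^{2\delta m}$. By (7), the probability of reporting a pilot with $M<e^{\delta m}$ is at most
$$e^{-2\delta m}E\bigl[U\,1\{M<e^{\delta m}\}\bigr]\le e^{-\delta m}.$$
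A reported pilot is tame, and the true path is tame except with probability $e^{-m}$. If both are tame and $M\ge e^{\delta m}$, Lemma B puts them within $\rho_0$ of each other at some time. By (5), the final error is then at most $C+2m+2\Gamma m\le(2\Gamma+3)m$. ∎

### Proof of Proposition 5

Call a window *faulty* if it gives a wrong report, or if its box covers the target and it gives no report. Given the past, each window is faulty with probability at most $Ce^{-\delta m}$. For large $n$,
$$e^{-n}+2^J(Ce^{-\delta m})^{J/2}\le e^{-\delta n/4}.$$
So, except with this probability, the true path is tame on the attempt and fewer than $J/2$ windows are faulty. Assume both.

By (5), a correct report has error at most $(2\Gamma+3)m+(2+\Gamma)n\le an$ after extrapolation. Any collection of more than $J/2$ reports includes a correct one. An accepted state therefore has error at most $3an$, which proves (a).

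In case (b), the error at the start of every window is at most $3An/4+(2+\Gamma)n\le An-k$. Since $|x|\le1$ implies $\langle x\rangle\le k$, every box covers the target. So more than $J/2$ reports are correct. After extrapolation they are within $2an$ of one another, and the attempt accepts. This proves (b).

For (c), inequality (5) shows that every surviving pilot and every extrapolated report always lies in $\hat x_t+S(2An)$, where $\hat x_t$ is the extrapolated estimate. It is therefore enough to request the ball of radius $(2An)^k+m$ around $H\hat x_t$. Its volume and its expected number of points are at most $Cn^\kappa$. Finally, $K\le n^C$. ∎

### Proof of Proposition 6

*Step 1: one round.* A *round* consists of attempts of lengths $n_0,2n_0,\dots$ up to the first acceptance. Condition on the past at its start. Let $D$ and $D'$ be its initial and final errors, and let $N$ be the length of its last attempt. Its duration $\tau$ is less than $2N$.

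Let $n^*$ be the least attempt length with $An^*\ge2D$, so that $n^*\le\max(n_0,4D/A)$. An attempt of length $n\ge n^*$ is preceded by fewer than $n$ steps of the round. Except with probability $e^{-n}$, its initial error is at most $D+(2+\Gamma)n\le3An/4$. Proposition 5(b) gives
$$P(N>n)\le2e^{-\delta n/4}\qquad(n\ge n^*).$$

If $D'\le3aN$, then $\tau+D'\le AN/8$. For $0<\theta\le\delta/(2A)$, therefore,
$$E\bigl[e^{\theta(\tau+D')};\,D'\le3aN\bigr]\le e^{\theta An^*/8}+\sum_{n>n^*}2e^{-\delta n/8}e^{\theta An/8}\le Ce^{\theta D/2}.$$

The event $\{N=n,\ D'>3an\}$ has probability at most $e^{-\delta n/4}$. On it, (5) and Proposition 5(c) give $\tau+D'\le D+3An+\sum_{j\le2n}|u_j|$, with time counted from the start of the round. By Cauchy–Schwarz, its contribution to the expectation is at most
$$e^{\theta D}\bigl(e^{3A\theta}\,Ee^{2\theta|u_1|}\bigr)^ne^{-\delta n/8}.$$
Fix $\theta$, independently of $n_0$, so small that this is at most $e^{\theta D-\delta n/16}$. Then take $n_0$ so large that these contributions sum to at most $e^{\theta D}/2$. We obtain
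$$E\,e^{\theta(\tau+D')}\le\tfrac12e^{\theta D}+Ce^{\theta D/2}.\tag{13}$$

*Step 2: cycles.* Choose $D_0$ so that the right side of (13) is at most $e^{\theta D}$ for $D>D_0$. Start a new *cycle* whenever a round begins with error at most $D_0$. Time $0$ starts a cycle.

Within a cycle, observe $\exp\{\theta(\text{elapsed time}+\text{error})\}$ at the ends of rounds. By (13), it has bounded mean after the first round and is a supermartingale from then on. By Fatou's lemma, the length $\ell$ of a cycle satisfies
$$E[e^{\theta\ell}\mid\text{the past at its start}]\le C.\tag{14}$$
Let $\ell(t)$ be the length of the cycle containing scan $t$. Summing over its possible starting times gives
$$P(\ell(t)\ge\rho)\le\sum_{s<t}Ce^{-\theta\max(\rho,\,t-s)}\le Ce^{-c\rho}.\tag{15}$$

If $\ell(t)\le\rho$, the error at time $t$ is at most $D_0+(2+2A)\rho+\sum_{t-\rho<j\le t}|u_j|$. Together with (6) and (15), this proves the error bound. The attempt containing scan $t$ has length at most $\ell(t)$, so (15) and Proposition 5(c) also bound the mean arithmetic.

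*Step 3: the lookahead.* Let $V_t\le C\ell(t)^\kappa$ be the volume requested from scan $t$. A cycle of length $\ell$ requests at most $C\ell^{\kappa+1}$ in total. We claim that, for $1\le j\le t$ and $w\ge j$,
$$P(V_{t-j+1}+\dots+V_t>C_3w)\le C\exp\bigl(-cw^{1/(\kappa+1)}\bigr).\tag{16}$$

The cycle containing scan $t-j+1$ is controlled by (15). The remaining scans lie in the next $j$ cycles, whose lengths we call $\ell_1,\dots,\ell_j$. By (14), one of these exceeds $w_0=w^{1/(\kappa+1)}$ with probability at most $Cje^{-\theta w_0}$.

Put $Y_i=\ell_i^{\kappa+1}1\{\ell_i\le w_0\}$ and $\gamma=\theta/(2w_0^\kappa)$. Then $\gamma Y_i\le\theta\ell_i/2$. So, given the past,
$$Ee^{\gamma Y_i}\le1+\gamma E\bigl[\ell_i^{\kappa+1}e^{\theta\ell_i/2}\bigr]\le e^{C\gamma}.$$
Hence $P(\sum Y_i>Cj+w)\le e^{-\gamma w}=e^{-\theta w_0/2}$, and (16) follows.

The unserved volume from scans up to $t$, at the end of step $t$, satisfies $Z_t=(Z_{t-1}+V_t-B)^+$. Also $\Delta_t=\lceil Z_t/B\rceil$. So $\Delta_t>\Delta$ requires
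$$V_{t-j+1}+\dots+V_t>B(j+\Delta)\qquad\text{for some }1\le j\le t.$$
Let $B\ge C_3$, so that (16) applies with $w=B(j+\Delta)/C_3$.

If $j+\Delta\ge B^{1/\kappa}$, then $(B(j+\Delta))^{1/(\kappa+1)}\ge\max\{L/2,\ j^{1/(\kappa+1)}\}$. These values of $j$ contribute at most $Ce^{-cL}$ in total.

Other values of $j$ exist only if $\Delta<B^{1/\kappa}$, and then $L\le2B^{1/\kappa}$. They require one of the last $B^{1/\kappa}$ scans to have volume above $B$. By (15), this has probability at most $CB^{1/\kappa}\exp(-cB^{1/\kappa})\le Ce^{-cL}$. ∎

### Proof of Proposition 7

*Step 1: forgetting the initial distribution.* Let $\pi^\nu$ be the posterior distribution of the final state in a window of $m$ scans, computed from the initial distribution $\nu$. Suppose $\nu$ is uniform on a box that covers the true starting state $x$. We show that
$$E\|\pi^x-\pi^\nu\|\le Ce^{-cm}.\tag{17}$$
The argument compares two copies of the conditioned path, as do Kleptsyna and Veretennikov (2008) and Douc et al. (2009).

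Given the scans, the true path $\mathbf x$ follows the posterior started from $x$. Draw $\mathbf x'$, conditionally independently, from the posterior started from $\nu$. Its density relative to the prior is $U/W_m(\nu)$. For any set $\mathcal E$ of pairs of paths,
$$P(\mathcal E)\le P\bigl(W_m(\nu)<e^{2\delta m}\bigr)+e^{-2\delta m}E[U1_{\mathcal E}],$$
where the last expectation uses an independent trial path from the prior. By (6), (7) and (12), both paths are tame and $M\ge e^{\delta m}$, except with probability $Ce^{-\delta m}$. Lemma B then gives $\epsilon m$ blocks on which the paths stay within $\rho_0$.

Let $\Lambda_i(\xi,\xi')\ge(1-p)^b$ be the average of $\prod f_t$ over block $i$, taken along prior bridges from $\xi$ to $\xi'$. Let $\Theta_i$ be its supremum over endpoints within $\rho_0$ of the true ones. By shift invariance, the $\Theta_i$ are independent and identically distributed.

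They also have finite mean. Moving the endpoints by at most $\rho_0$ shifts a Gaussian bridge by at most a constant, and $\sup_{|w|\le C}\varphi(\cdot+w)$ is bounded and integrable. So, for a large constant $\Theta$, at most $\epsilon m/2$ blocks have $\Theta_i>\Theta$, except with probability $e^{-m}$.

Let $p_b$ be the $b$-step transition density, which exists because $b\ge k$. Put $K_i=p_b\Lambda_i$ and
$$\chi_i=\frac{K_i(x_{ib},x'_{(i+1)b})\,K_i(x'_{ib},x_{(i+1)b})}{K_i(x_{ib},x_{(i+1)b})\,K_i(x'_{ib},x'_{(i+1)b})},\qquad \tau_i=\frac{|1-\chi_i|}{1+\chi_i}.$$
The contribution of $p_b$ to $\log\chi_i$ is a fixed bilinear form in $x_{ib}-x'_{ib}$ and $x_{(i+1)b}-x'_{(i+1)b}$. Thus $\tau_i\le1-c$ whenever the paths are within $\rho_0$ on block $i$ and $\Theta_i\le\Theta$. Hence $E\prod_i\tau_i\le Ce^{-cm}$.

Let $J=\lfloor m/b\rfloor$. Condition on the scans, the two starting states, and the *unordered* pairs $\{x_{ib},x'_{ib}\}$ for $1\le i\le J$. Order each pair lexicographically. Let $s_i=\pm1$ record which element belongs to $\mathbf x$, and put $s_0=1$.

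The conditional probability of $(s_i)$ is a product over blocks of factors depending only on $s_is_{i+1}$. These products of signs are therefore independent, and their means have absolute values $\tau_i$. So the conditional mean of $s_J$ has absolute value $\prod\tau_i$.

For any set $E$, the difference $1_E(x_{Jb})-1_E(x'_{Jb})$ equals $s_J$ times a known number in $\{-1,0,1\}$. The two posteriors at time $Jb$ thus differ by at most $E[\prod\tau_i\mid\mathbf y_m]$. They evolve to time $m$ by the same kernel, so (17) follows.

*Step 2: part (a).* Consider the window $(s,s+m]$ with $m$ large. Let $\nu$ be uniform on $\hat x_s+S(m)$, where $\hat x_s$ is the estimate of Section 5. By Proposition 6, this box covers $x_s$ except with probability $Ce^{-cm}$. So $E\|\pi^{x_s}-\pi^\nu\|\le Ce^{-cm}$.

Now condition on $\mathbf y_{s+m}$ and the randomness of the tracker. This fixes $\pi^\nu$, and the conditional mean of $\pi^{x_s}$ is $\pi_{s+m}(x_{s+m})$. Jensen's inequality and the triangle inequality give
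$$E\|\pi_{s+m}(x_{s+m})-\pi^\nu\|\le Ce^{-cm},\qquad E\|\pi_{s+m}(x_{s+m})-\pi^{x_s}\|\le Ce^{-cm}.\tag{18}$$

The second quantity is the mean distance between the joint distribution of $(\mathbf x_s,x_{s+m})$ given $\mathbf y_{s+m}$ and the product of its marginals. Later scans depend on the past only through $x_{s+m}$. The same bound therefore holds with $x_{s+m}$ replaced by all later scans. This is (a), with $s=t$ and $m=\Delta$.

*Step 3: part (b).* For $t\ge m$, take $s=t-m$. Generate and weight pilots from $\nu$ as in Section 4.2, over the $2m$ scans in $(s,t+m]$. Let $\hat h_t$ be the weighted mean of $h$ at their time-$t$ states, or zero if all weights vanish.

By (12), $W_{2m}(\nu)\ge1$ except with probability $Ce^{-cm}$. By (11), $\hat h_t$ is then within $Ce^{-cm}$ in mean of the posterior expectation for this window.

That posterior is obtained by updating $\pi^\nu$ with scans $t+1,\dots,t+m$. The same update takes $\pi_t(x_t)$ to $\pi_{t+m}(x_t)$. When the data follow one of two priors, a Bayes update at most doubles their mean total variation distance. So (18) and part (a) give a total error of at most $Ce^{-cm}$. For $t<m$, start the pilots from $x_0$ and use the first $t+m$ scans; then (4), (11) and part (a) give the same bound.

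Take $m=\lceil C\log(1/\varepsilon)\rceil$. Each scan belongs to at most $2m$ windows, each of which needs volume at most $Cm^\kappa$ and at most $\varepsilon^{-C}$ pilots. Add $Cm^{\kappa+1}$ both to the demand of every scan and to the budget $B_0$. This leaves $Z_t$ unchanged, so the mean lookahead is at most $m+C$. ∎

### Proof of Proposition 8

By Bayes' formula and data processing,
$$E\log W_n=n\mathcal D-I(\mathbf x_n;\mathbf y_n)\ge n(\mathcal D-\mathcal I)-o(n).$$
If $\mathcal D>\mathcal I$, this contradicts (9), so (4) holds for some $\delta$. The proofs of Propositions 4–6 use trackability only through (4). The error bound of Proposition 6 then gives (2).

Finally, $\mathcal I$ does not depend on $\lambda$, while
$$\mathcal D\ge(1-p)\log(1-p)+p\,E\log\bigl(p\varphi(v_1)/\lambda\bigr),$$
which tends to infinity as $\lambda\to0$. ∎
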